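# Conditional Lower Bounds for Approximating the Width of DAG Layerings with Bounded Edge Span

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DAG layering problem of Healy and Nikolov bounds the total edge span $S$, the height $H$ and the width $W$ of a layering. We ask by what factor a polynomial-time algorithm must exceed $W$ if it keeps the other two bounds exactly, when all real and dummy nodes have unit width. Assume that 3SAT with $N$ clauses has no randomized algorithm of running time $2^{O(N^{2/3})}$. Then the factors $H^{1-\varepsilon}$ and $|V|^{2/3-\varepsilon}$ are unattainable on simple DAGs, and $|V|^{1-\varepsilon}$ is unattainable if parallel edges are allowed. A minimum-span layering within the height bound, which ignores the width, attains $\min\{H,|V|\}$. The lower bounds persist when the input includes a layering that is feasible except for one dummy node too many. In that setting the exponent $2/3$ is also optimal.

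## 1 Introduction

A hierarchical drawing of a directed acyclic graph (DAG) is usually produced by the method of Sugiyama et al. [16], which begins by assigning the nodes to layers. An edge receives a dummy node in each layer that it passes through. A good layering has few dummy nodes and small dimensions. Gansner et al. [8] minimize the number of dummy nodes in polynomial time, but bounds on the dimensions make layering $\mathcal{NP}$-hard [2, 7].

Healy and Nikolov [9] minimize the number of dummy nodes subject to bounds on both height and width. Their branch-and-cut algorithm derives cutting planes from pairs of nodes for which some relative position, or *pattern*, forces too wide a layer. They show that deciding the feasibility of such patterns is $\mathcal{NP}$-complete, detect infeasible ones heuristically, and suggest passing from pairs to triples. Other integer programs have followed [10, 13].

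In this paper we ask how much of this can be done in polynomial time if the width bound is relaxed. Can an algorithm match the optimal number of dummy nodes using a somewhat larger width? Can a pattern detector at least find the patterns that overshoot the width by a large factor? Under a subexponential hardness assumption for 3SAT, both answers are negative even for the factor $H^{1-\varepsilon}$, where $H$ is the height bound. The factor $H$ is obtained by ignoring the width. The lower bound applies to all polynomial-time algorithms, whatever cutting planes they use.

We know of no earlier inapproximability result for this problem. For related linear layout problems on DAGs, every constant factor is hard under the Small Set Expansion hypothesis [1]. Chestnut and Zenklusen [5] derived hardness for cuts with a budget from Densest $k$-Subgraph, and we too start from dense subgraphs. However, the worst-case lower bounds in [3, 14] stay below every fixed power of the input size. We obtain an almost linear gap from lines over a finite field. We then carry this gap to unit-width layerings by a tree of gadgets that move dummy nodes between layers at no cost.

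Section 2 states the results and proves the upper bounds. Section 3 builds the set systems that we need, and Section 4 turns them into DAGs. Section 5 discusses the limits of the results.

## 2 The Layering Problem

A *layering* of a DAG $G=(V,E)$ is a map $\ell:V\to\{1,2,\dots\}$ with $\ell(u)>\ell(v)$ for all $(u,v)\in E$. The edge $(u,v)$ has *span* $\ell(u)-\ell(v)$ and has one dummy node in each layer strictly between its ends. The *height* is the largest value of $\ell$. The *width* is the largest number of real and dummy nodes in one layer; these unit widths are the ones used in the experiments of [9]. Parallel edges have separate dummy nodes, and a DAG without parallel edges is *simple*.

**Definition 1.** *An $(S,H,W)$-layering is a layering of total span at most $S$, height at most $H$ and width at most $W$.*

We consider the following promise problem.

**$\rho$-Gap DAG Layering**
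*Instance:* A DAG $G$, numbers $S,H,W$, and an $(S+1,H,W)$-layering of $G$.
*Question:* Does $G$ have an $(S,H,W)$-layering, or does it not even have an $(S,H,\rho W)$-layering?

An algorithm that finds an $(S,H,\rho W)$-layering whenever an $(S,H,W)$-layering exists solves this problem. Our hardness results use one assumption.

**Hypothesis 1.** *No bounded-error randomized algorithm decides 3SAT on formulas with $N$ clauses in time $2^{O(N^{2/3})}$.*

Any exponent above $1/2$ would serve. The hypothesis follows from the randomized form of Manurangsi's Almost-ETH [14]. It is unaffected by the refutation of the Exponential Time Hypothesis reported there, whose algorithm takes time $2^{N^{1-o(1)}}$.

**Theorem 1.** *Assume Hypothesis 1 and let $0<\varepsilon<1/2$. No randomized polynomial-time algorithm solves $\rho$-Gap DAG Layering*

*(a) for $\rho=|V|^{1-\varepsilon}$ when parallel edges are allowed, even if the negative case is promised to hold for every height;*

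*(b) for $\rho=\max\{H^{1-\varepsilon},|V|^{2/3-\varepsilon}\}$ on simple DAGs.*

The next theorem is unconditional. It shows that none of these exponents can be raised.

**Theorem 2.** *(a) If $G$ has an $(S,H,W)$-layering, then an $(S,H,\min\{H,|V|\}\,W)$-layering can be found in polynomial time.*

*(b) Let $G$ be simple and have some layering of total span at most $S$ and height at most $H$. Given an $(S+1,H,W)$-layering, an $(S,H,8|V|^{2/3}W)$-layering can be found in polynomial time.*

*(c) There are arbitrarily large inputs to (b) in which every layering of total span at most $S$ and height at most $H$ has width $\Omega(|V|^{2/3}W)$.*

The basic patterns of [9] place a node $u$ exactly $0$, $1$ or $2$, or at least $3$, layers above a node $v$, where no directed path joins $u$ and $v$. The Same-Layer and Above problems of [9] ask for a gap of exactly $0$ and of at least $1$, respectively.

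**Theorem 3.** *Assume Hypothesis 1, fix one of these five conditions on the gap, and let $\rho$ be as in Theorem 1(b). Let a simple DAG, an $(S,H,W)$-layering of it and the nodes $u,v$ be given. No randomized polynomial-time algorithm distinguishes the case that some $(S,H,W)$-layering satisfies the condition from the case that no $(S,H,\rho W)$-layering does.*

Both the upper and the lower bounds rest on a standard decomposition into level sets. Fix a layering $\ell_0$. An edge is *short* if its span in $\ell_0$ is 1, and *long* otherwise. For $U\subseteq V$, let $\delta(U)$ be the number of edges leaving $U$ minus the number entering $U$. Call $U$ *liftable* if no short edge enters it. Raising a liftable set by one layer gives a layering and changes the total span by $\delta(U)$.

**Lemma 1.** *Let $\ell$ have smaller total span than $\ell_0$, and put $U_j=\{v:\ell(v)-\ell_0(v)\ge j\}$ for $j\in\mathbb Z$. Every $U_j$ is liftable, and $\delta(U_j)<0$ for some $j$. An edge that goes from layer $i+1$ to layer $i$ of $\ell_0$ and leaves $U_j$ has a dummy node in layer $i+j$ of $\ell$.*

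*Proof.* Put $x=\ell-\ell_0$. A short edge $(u,v)$ has $x(u)\ge x(v)$, so it enters no $U_j$. The change of total span is $\sum_{(u,v)\in E}(x(u)-x(v))=\sum_j\delta(U_j)$. An edge as in the last statement has $\ell(u)\ge i+j+1$ and $\ell(v)\le i+j-1$. ∎

*Proof of Theorem 2(a) and (b).* Minimize the total span subject to $1\le\ell(v)\le H$. As in [8], this is a totally unimodular linear program. Its solution $\ell$ minimizes the total number of real and dummy nodes. After deleting its layers without real nodes, an $(S,H,W)$-layering has at most $\min\{H,|V|\}\,W$ real and dummy nodes altogether. This proves (a).

For (b), let $\ell_0$ be the given layering, which we may assume to have total span $S+1$. Apply Lemma 1 to $\ell$ and take $j$ with $\delta(U_j)<0$. If $j\ge1$, raise $U_j$; it contains no node of layer $H$. If $j\le0$, lower the complement of $U_j$; it contains no node of layer 1. The two operations agree up to a shift, so we bound the width after raising.

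A layer $i$ now has at most $2W$ real nodes. A long edge passing through it had a dummy node in layer $i$ or $i-1$ of $\ell_0$, so there are at most $2W$ of these. The short edges passing through it joined layers $i$ and $i-1$ of $\ell_0$, so there are at most $W^2$ of them. They also leave $U_j$. Since $\delta(U_j)<0$, they are fewer than the long edges of $\ell_0$.

To count the long edges, list the nodes in the order of their layers in $\ell_0$. A long edge that crosses the gap following a node of layer $i$ has a dummy node in layer $i-1$, $i$ or $i+1$. Hence the lengths of the long edges, measured in the list, sum to at most $3W|V|$. At most $3|V|\sqrt W$ of them are longer than $\sqrt W$. As $G$ is simple, at most $|V|\sqrt W$ are not. The new width is therefore at most
$$4W+\min\{W^2,\,4|V|\sqrt W\}\le 8|V|^{2/3}W. \qquad ∎$$

## 3 Set Systems Without Small Dense Sets

**Definition 2.** *A* system *consists of a set $P$ of $\nu$ points, a list $\mathcal L$ of $q$-element subsets of $P$ called* blocks, *and an integer $b>q$. Blocks may repeat, and every point lies in the same number $R\ge1$ of blocks. Write $e(X)$ for the number of blocks contained in $X\subseteq P$. The set $X$ is* dense *if $b\,e(X)>R|X|$.*

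**Proposition 1.** *Fix an integer $C\ge4$. There is a randomized algorithm that takes a 3-CNF formula with $N$ clauses, runs in time $2^{\sqrt N\operatorname{polylog}N}$, and either rejects or outputs a system in which $\nu$ is a $C$-th power and $b|\mathcal L|\le\nu^{1+o(1)}$. With probability $1-o(1)$:*

- *if the formula is satisfiable, it outputs a system with a dense set of at most $\nu^{1/C}$ points;*
- *otherwise it rejects, or every dense set has more than $\nu^{1-2/C}$ points.*

### 3.1 A Graph with Few Small Cliques

Dinur's PCP theorem [6] provides a constant $\zeta\in(0,1)$ and a polynomial-time reduction to a 3-CNF formula with $N\operatorname{polylog}N$ clauses. The new formula is satisfiable if the old one is. Otherwise no assignment satisfies more than a fraction $1-\zeta$ of its clauses.

Form a graph $\Gamma$ with one vertex for each of the three literal occurrences in each clause. Join occurrences that are contradictory or lie in the same clause. Let $n$ be the number of vertices, which we may assume to be large. The independence number of $\Gamma$ is $n/3$ in the satisfiable case and at most $(1-\zeta)n/3$ otherwise.

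Put
$$k=\lceil\sqrt n\log n\rceil,\qquad M=\left\lceil 2k\binom nk\Big/\binom{n/3}{k}\right\rceil=3^k2^{o(k)}.$$
Sample $M$ independent, uniformly random $k$-sets of vertices of $\Gamma$. Two sets *conflict* if an edge of $\Gamma$ has one end in each. Let $K$ be the graph on the $M$ samples in which two samples are adjacent if they do not conflict.

The following lemma is a version of the theorem of Braverman et al. [3] in which the clique has logarithmic size. Sampling is used for a similar purpose in [4].

**Lemma 2.** *There is a constant $\theta>0$ such that the following holds with probability $1-o(1)$. In the satisfiable case $K$ has a $k$-clique. In the unsatisfiable case every set $Z$ of at least $k/2$ vertices of $K$ contains a vertex with more than $\theta|Z|$ non-neighbours in $Z$.*

*Proof.* An independent set of size $n/3$ contains at least $2k$ samples in expectation. By Chebyshev's inequality it contains at least $k$ with probability $1-o(1)$. These form a clique.

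Now consider the unsatisfiable case. Let $h_2$ be the binary entropy function, and choose a constant $\eta\in(0,1/2)$ so small that
$$2^{h_2(\eta)}\left(\frac{1-\zeta/2}{3}\right)^{1-\eta}\le\frac{1-\zeta/4}{3}. \tag{1}$$
Put $\theta=\zeta\eta/192$ and $\lambda=\lfloor4n/(\eta k)\rfloor$, so that $\lambda=o(k)$. Let $\Lambda=(A_1,\dots,A_\lambda)$ be any sequence of $k$-sets, with union $A$. A $k$-set $T$ *fits* $\Lambda$ if $|T\setminus A|\le\eta k$ and $T$ conflicts with at most $8\theta\lambda$ terms of $\Lambda$.

We first show that few samples fit any $\Lambda$. For a set $J$ of at least $(1-8\theta)\lambda$ indices, put $A_J=\bigcup_{j\in J}A_j$. Let $Y_J$ consist of the vertices of $A$ with no neighbour in $A_J$. The set $Y_J\cap A_J$ is independent, and $|A\setminus A_J|\le8\theta\lambda k\le\zeta n/6$. Thus $|Y_J|\le(1-\zeta/2)n/3$.

A set that fits $\Lambda$ has at least $(1-\eta)k$ elements in some $Y_J$. By (1), a random $k$-set does so with probability at most $2^\lambda((1-\zeta/4)/3)^k$. The expected number of samples that fit $\Lambda$ is therefore $2^{-\Omega(k)}$. By independence, at least $k/4$ of them fit with probability $2^{-\Omega(k^2)}$. There are at most $n^{k\lambda}=2^{O(n\log n)}$ sequences $\Lambda$, and $k^2\ge n\log^2n$. So with probability $1-o(1)$ every $\Lambda$ is fitted by fewer than $k/4$ samples.

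Suppose that this holds but some $Z$ violates the lemma. Each member of $Z$ conflicts with at most $\theta|Z|+1\le2\theta|Z|$ members, itself included. Draw $A_1,\dots,A_\lambda,T$ independently and uniformly from $Z$. The vertices of $\Gamma$ lying in exactly one of these $\lambda+1$ sets number at most $n$. By symmetry,
$$\mathbb E|T\setminus A|\le n/(\lambda+1)\le\eta k/4.$$
The expected number of terms that conflict with $T$ is at most $2\theta\lambda$. By Markov's inequality, $T$ fits with probability at least $1/2$. Hence some $\Lambda$ is fitted by at least $|Z|/2\ge k/4$ samples, a contradiction. ∎

**Lemma 3.** *There is a constant $r$, depending on $C$, with the following property for large $k$. Put $t=\binom kr$. If $K$ satisfies the second conclusion of Lemma 2, then every set of at most $rCk$ vertices contains at most $t/4$ cliques of size $r$.*

*Proof.* We use the method of Kleitman and Winston [12]. Let $Q$ be an $r$-clique in the given set, and initialize $Z$ to that set. While $|Z|\ge k/2$, take the first vertex $v\in Z$ with more than $\theta|Z|$ non-neighbours in $Z$. If $v\notin Q$, delete $v$ from $Z$. If $v\in Q$, record $v$ and delete it together with its non-neighbours.

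At most $j=\lceil\theta^{-1}\ln(2rC)\rceil$ vertices are recorded. The recorded set determines the whole run. The rest of $Q$ lies in the final $Z$, which has fewer than $k/2$ vertices. For $r\ge j$, the number of cliques is therefore at most
$$\sum_{i=0}^{j}(rCk)^i\,\frac{(k/2)^{r-i}}{(r-i)!}\le(j+1)(2r^2C)^j\,2^{-r}\,\frac{k^r}{r!}.$$
As $j=O(\log r)$, a large constant $r$ makes this at most $k^r/(5\,r!)$. For large $k$ this is at most $t/4$. ∎

### 3.2 From Cliques to Lines

Put $m=Ck$ and $D=m-k$. Choose a prime $q$ between $(3m)^C$ and $2(3m)^C$, and let $P=\mathbb F_q^m$, so that $\nu=(q^k)^C$. Give each vertex $i$ of $K$ an independent uniform vector $z_i\in P$. Give each $r$-clique $Q$ the vector $y_Q=\sum_{i\in Q}z_i$.

Let $R$ be the number of $r$-cliques. Then $R\le M^r=2^{O(k)}=\nu^{o(1)}$. Reject if $R<t$ or if some $y_Q$ is zero. The latter has probability at most $R/\nu=o(1)$.

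Otherwise let $\mathcal L$ contain, for each $Q$, all $\nu/q$ lines of direction $y_Q$, and put $b=\lfloor2qR/t\rfloor$. Every point lies in exactly $R$ blocks. Also $b>qR/t\ge q$ and $b|\mathcal L|\le2R^2\nu$. The construction takes time $\nu^{O(1)}=2^{O(k\log k)}$.

**Lemma 4.** *If the conclusion of Lemma 3 holds, then with probability $1-o(1)$ every subspace of dimension less than $D$ contains $y_Q$ for at most $t/4$ cliques $Q$.*

*Proof.* Any family of more than $t/4$ cliques covers more than $rm$ vertices. From it we can choose $Q_1,\dots,Q_m$, each with a vertex outside the earlier ones. For a fixed sequence of this kind, the vectors $y_{Q_i}$ are independent and uniform.

If their rank is less than $D$, then at least $k$ of them lie in the span of their predecessors while that span has dimension less than $D$. This has probability at most $2^m(q^{D-m})^k=2^mq^{-k^2}$. There are at most $R^m=2^{O(k^2)}$ sequences, and $q\to\infty$. ∎

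The next lemma is the polynomial argument for joints of Kaplan, Sharir and Shustin [11] and Quilodrán [15], preceded by a projection.

**Lemma 5.** *Let $\emptyset\ne X\subseteq\mathbb F_q^m$. Suppose that each point of $X$ lies on $D$ lines with linearly independent directions, each containing more than $d$ points of $X$. Then $|X|\ge\binom{d+D}{D}$.*

*Proof.* Work over the algebraic closure of $\mathbb F_q$. A generic linear map to dimension $D$ is injective on $X$ and keeps the finitely many chosen $D$-tuples of directions independent. So we may assume that the ambient dimension is $D$.

If $|X|<\binom{d+D}D$, some nonzero polynomial of degree at most $d$ vanishes on $X$. Let $f$ be one of least degree. It vanishes identically on each of the lines, so its gradient vanishes on $X$. By minimality, all its partial derivatives are zero. Hence $f=g^q$ for a polynomial $g$. This $g$ has smaller degree and vanishes on $X$, a contradiction. ∎

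*Proof of Proposition 1.* In the satisfiable case $K$ has a $k$-clique, so $R\ge t$. Let $X$ be the span of the vectors $z_i$ of this clique. Then $|X|\le q^k=\nu^{1/C}$. For each of the $t$ subcliques $Q$ of size $r$, the set $X$ is a union of $|X|/q$ lines of direction $y_Q$. Thus $b\,e(X)\ge bt|X|/q>R|X|$.

In the unsatisfiable case, put $d=\lfloor q/2\rfloor$. Then
$$\binom{d+D}{D}>\left(\frac q{3m}\right)^D\ge\nu^{(1-1/C)^2}\ge\nu^{1-2/C}.$$
Let $|X|\le\nu^{1-2/C}$. We remove the points of $X$ one at a time, and call a block *rich* while it contains more than $d$ remaining points. By Lemma 5, there is always a remaining point at which the directions of the rich blocks span fewer than $D$ dimensions. We remove that point. By Lemma 4, it lies on at most $t/4$ rich blocks.

A block contained in $X$ is rich at the removal of each of its first $q-d\ge q/2$ points. Hence $e(X)\,q/2\le t|X|/4$. This gives $b\,e(X)\le R|X|$, so $X$ is not dense. ∎

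## 4 From Set Systems to Layerings

We want a DAG in which raising a set $X$ of points saves dummy nodes exactly when $X$ is dense, and creates a layer of width proportional to $|X|$. With unit widths, the dummy nodes of this wide layer count towards the span, so they must be taken from other layers. An example shows how.

*Example 1.* Take a directed path of short edges, which we call a *rod*. Let $B$ edges of span 2 enter its lowest node, and let $B$ short edges leave its highest node. Raising the rod removes $B$ dummy nodes at the bottom and creates $B$ at the top. Now give each point a rod, with all the tops in one layer and all the bottoms in different layers. Raising the rods of $X$ then gathers $B|X|$ dummy nodes in one layer at no cost.

These rods need order $\nu^2$ nodes. We reduce that number by letting the points share rods along a tree.

### 4.1 The Construction

Take a system with $\nu=\Delta^h$, where $\Delta,h\ge2$ are integers. Put $a=b-q$, and let $B$ be the least perfect square with $B\ge\nu+a|\mathcal L|$. There are two versions. In the *parallel* version we put $\beta=1$. In the *simple* version we require $h=2$ and put $\beta=\sqrt B$. In both, $\beta\nu/\Delta\le B$.

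Number the points $0,\dots,\nu-1$ and regard them, in order, as the leaves of a complete $\Delta$-ary tree of depth $h$. Write $p^{(d)}$ for the ancestor of $p$ at depth $d$. Divide the layers, from layer 1 upwards, into consecutive zones $Z_1,\dots,Z_h$ with $|Z_d|=\Delta^{h-d+1}$, followed by two more layers $H-1$ and $H$. Then $H\le2\nu+2$. We describe $G$ together with a layering $\ell_0$ in four steps.

*Step 1 (rods).* The root has a rod through all $H$ layers, called the *spine*. A tree node of depth $d$ with $1\le d<h$ has a rod through $Z_d\cup Z_{d+1}$. A leaf $p$ has a rod through $Z_h\cup\{H-1\}$, and we identify $p$ with the top node of this rod.

*Step 2 (bundles).* For each point $p$ and each $d\in\{1,\dots,h\}$, add a *bundle* at position $i=\min Z_d+(p\bmod|Z_d|)$. It has a *lower set* of $\beta$ nodes in layer $i$. It has an *upper set* of $\beta$ nodes, in layer $i+2$ if $d=1$ and in layer $i+1$ otherwise. Join each upper node to each lower node by $B/\beta^2$ edges, giving $B$ *bundle edges*.

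Each upper node also has a short edge into the rod of $p^{(d-1)}$. Each lower node has a short edge from the rod of $p^{(d)}$. We say that the upper set *belongs* to $p^{(d-1)}$ and the lower set to $p^{(d)}$.

*Step 3 (gate).* Put $B$ *sinks* in layer $H-2$. Each receives a short edge from the spine and a *gate edge* from every point.

*Step 4 (blocks).* Put $a$ *top nodes* in layer $H$, each with a short edge into the spine. For each block, put a node in layer $H-2$. It receives $b$ *block edges*: one from each of its $q$ points and one from each top node.

The long edges are the bundle edges with $d=1$ and the block edges from top nodes. In the parallel version, replace each spine edge by as many copies as there are long edges. The simple version has no parallel edges.

The upper sets belonging to one tree node have distinct positions. Hence a position in $Z_d$ carries $\Delta^{d-1}\le\nu/\Delta$ bundles. The rods of depth $d\ge1$ have at most $2\Delta^d|Z_d|=2\nu\Delta$ nodes in total, so
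$$|V|=O\bigl(h\nu(\Delta+\beta)+B\bigr). \tag{2}$$

The *body* of a non-root tree node consists of its rod and the upper and lower sets belonging to it. If the tree node has $w$ leaves below it, then $wB$ bundle edges enter its body. Exactly $wB$ bundle or gate edges leave it.

### 4.2 Layerings of the Constructed DAG

Let $S$ be the total span of $\ell_0$ minus one.

**Lemma 6.** *The layering $\ell_0$ has width at most $18B$. If $X$ is dense, then $G$ has an $(S,H,21B|X|)$-layering.*

*Proof.* For any $X\subseteq P$, let $U$ consist of the bodies of the points of $X$ and of their non-root ancestors, together with the nodes of the blocks contained in $X$. Short edges enter a body only from the body of its parent, and enter a block node only from its points. So $U$ is liftable. It has no node in layer $H$.

The bundle and gate edges contribute zero to $\delta(U)$, because they are balanced at every body. Hence $\delta(U)=R|X|-b\,e(X)$, which is negative if $X$ is dense.

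We now bound the width after raising $U$. A layer of $\ell_0$ has at most:

- $1+a\le B$ spine and top nodes;
- $2\nu\le2B$ other rod nodes;
- $2B$ sinks and block nodes;
- $3\beta\nu/\Delta\le3B$ bundle nodes.

After raising, a layer therefore has at most $16B$ real nodes.

Long edges gain no dummy nodes, since their tails do not move. They contribute at most $B+a|\mathcal L|\le2B$ to a layer. The stretched gate edges number $B|X|$, and the stretched block edges at most $R|X|\le B|X|$.

A short bundle is stretched only if its upper set is raised. The stretched bundles passing through one layer have the same position, and at most $|X|$ bodies of each depth are raised. They thus contribute at most $B|X|$.

Altogether the width is at most $18B+3B|X|$. Taking $X=\emptyset$ gives the first statement. The second follows because dense sets are nonempty. ∎

**Lemma 7.** *Every layering of total span at most $S$ and height at most $H$ has width at least $B|X|$ for some dense set $X$. In the parallel version this holds without the bound on the height.*

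*Proof.* Take $U=U_j$ with $\delta(U)<0$ from Lemma 1. We first show that $U$ avoids the spine.

A layering of height at most $H$ leaves the spine in place, so $U$ contains all of it or none of it. In the parallel version the same is true for any height: a set that splits the spine is left by at least as many edges as there are long edges, and so has $\delta\ge0$.

The tail of every long edge has a short edge into the spine. If $U$ contained the spine, it would contain all these tails, and no edge would enter $U$. Thus $U$ avoids the spine. Being liftable, it also avoids the sinks.

Next we show that the bundle and gate edges contribute at least zero to $\delta(U)$. Their contribution is the sum, over the nodes of $U$, of out-degree minus in-degree in these edges. Upper sets belonging to the root add a nonnegative amount. So does any body that has no lower node in $U$.

Suppose that a body with $w$ leaves has a lower node in $U$. Then $U$ contains its rod from the next layer upwards. For a leaf this includes the point. For a tree node of depth $d<h$ it includes the part of the rod in $Z_{d+1}$, and hence $U$ contains all the upper sets of the body. In either case the body adds at least $wB-wB=0$.

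Put $X=U\cap P$. Every block whose node is in $U$ is contained in $X$. The block edges therefore contribute at least $R|X|-b\,e(X)$. All remaining edges are short and contribute at least zero. Since $\delta(U)<0$, the set $X$ is dense.

The $B|X|$ gate edges of $X$ leave $U$, and all go from layer $H-1$ to layer $H-2$ of $\ell_0$. By Lemma 1 they have dummy nodes in a common layer. ∎

*Proof of Theorem 1.* Apply Proposition 1 with a large even constant $C$. If it rejects, declare the formula unsatisfiable. Otherwise build $G$, put $W=21B\nu^{1/C}$, and supply $\ell_0$ as the $(S+1,H,W)$-layering. Here $B=\nu^{1+o(1)}$.

With probability $1-o(1)$ the following holds. If the formula is satisfiable, Lemma 6 gives an $(S,H,W)$-layering. If it is not, every layering as in Lemma 7 has width greater than
$$B\nu^{1-2/C}=\nu^{1-3/C}\,W/21.$$

For (a), use the parallel version with $h=C$. By (2), $|V|\le\nu^{1+1/C+o(1)}$. For (b), use the simple version. Then $|V|\le\nu^{3/2+o(1)}$ and $H\le2\nu+2$. In both cases $\nu^{1-3/C}/21\ge\rho$ for large $N$, once $C$ is large enough in terms of $\varepsilon$.

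The DAG has $\nu^{O(1)}$ nodes and edges. A polynomial-time algorithm for the gap problem would thus decide 3SAT in randomized time $2^{\sqrt N\operatorname{polylog}N}$, contrary to Hypothesis 1. ∎

*Proof of Theorem 2(c).* Take $\nu=\Delta^2$ points, the single block $P$, and $b=\nu+1$. The only dense set is $P$. The simple version has $B=(\Delta+1)^2$ and $|V|=O(\Delta^3)$. By Lemma 6 it is an input to (b) with $W=18B$. By Lemma 7, every layering of total span at most $S$ and height at most $H$ has width at least $B\nu=\Omega(|V|^{2/3}W)$. ∎

*Proof of Theorem 3.* Let $\gamma\le3$ be the least gap that the condition permits. Take the instances built for Theorem 1(b) with $\varepsilon/2$ in place of $\varepsilon$. Add a new component made of two paths to a common sink: one of $\gamma+1$ edges starting at $u$, and one of 2 edges starting at $v$.

This component has total span at least $\gamma+3$, and equality forces the gap to be $\gamma-1$. Gap $\gamma$ is achieved with total span $\gamma+4$. Both arrangements have width 2 and height at most 6.

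Use the bounds $(S+\gamma+4,H,W+2)$. The layering $\ell_0$, together with the first arrangement, meets them. An $(S,H,W)$-layering of the old DAG, together with the second arrangement, meets them and satisfies the condition. Conversely, any layering that satisfies the condition within the new span bound has total span at most $S$ on the old DAG. Halving $\varepsilon$ absorbs the changes in $|V|$ and $W$. ∎

## 5 Conclusions

Under Hypothesis 1, a polynomial-time algorithm that keeps the span and height bounds cannot improve the width guarantee of a minimum-span layering by any fixed power of $H$. A sound polynomial-time pattern detector must likewise miss some patterns that exceed the width bound by a factor $H^{1-\varepsilon}$. Examining triples or larger groups of nodes may well help in practice, but it cannot change these worst cases.

Our results have three limits. The reduction is randomized and takes subexponential time, so it does not establish $\mathcal{NP}$-hardness. The lower bounds concern algorithms that meet $S$ exactly, and say nothing about algorithms allowed to add dummy nodes. Finally, the exponent $2/3$ for simple DAGs is shown to be optimal only when an $(S+1,H,W)$-layering is supplied. Without one, the best exponent lies between $2/3$ and $1$ under Hypothesis 1, and we leave its value open.
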